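# Technical Note: Approximation Schemes for Capacity Expansion and Cost Efficiency Improvement in the Warehouse Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the deterministic warehouse problem in which a firm selects and times investment projects while it plans production and sales. Prices, production costs and project costs may vary arbitrarily over time. The warehouse starts empty and may have constant rate limits. Project effects and project costs are additive.

When each project either adds capacity or lowers the production cost, we give an algorithm that runs in polynomial time for every fixed $\varepsilon>0$. It earns at least $1-\varepsilon$ times the operating profit of any plan, less the investment cost of that plan. This is a polynomial time approximation scheme whenever the return on investment of an optimal plan is bounded away from zero. Without such a bound, no positive fraction of the optimal profit can be guaranteed in polynomial time unless P = NP.

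The result extends to projects that add capacity and lower cost together, if their total capacity is at most a constant multiple of the initial capacity. Without that restriction the problem is APX-hard. It is also APX-hard when project costs interact in pairs.

## 1 Introduction

The warehouse problem of Cahn [9] asks how a storage facility should buy, hold and sell a product whose costs and prices follow a known seasonal pattern. Bellman [8] described its optimal policy, and Charnes and Cooper [10] solved it in linear time. Al-Gwaiz, Chao and Romeijn [1] added the choice and timing of investment projects. They solved the capacity expansion problem exactly. For cost efficiency projects, they assumed that production costs never rise, which removes the reason to carry stock, and they found a global optimum when selling prices are also no lower than the initial cost. They proposed two further directions: projects that change capacity and cost together, and projects whose costs interact.

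In this note we treat both kinds of investment at once, in an arbitrary market. Let $G^*$ and $Q^*$ be the operating profit and the investment cost of an optimal plan. Call a project *combined* if it both adds capacity and lowers cost. Let $\rho$ be one plus the ratio of the total capacity of the combined projects to the initial capacity. For the model of §2, with input size $N$, we compute a plan with profit at least
$$(1-\varepsilon)G^*-Q^*\qquad\text{in time}\qquad N^{2^{O(1/\varepsilon)}(1+\log\rho)}.$$
With any number of projects of the two kinds studied in [1] we have $\rho=1$, so the time is polynomial for fixed $\varepsilon$. If no project adds capacity, the loss is at most $\varepsilon Q^*$, however large the trading volume is.

We also show that, unless P = NP, the loss cannot in general be measured against net profit, the time cannot be polynomial in $1/\varepsilon$, the dependence on $\rho$ cannot be removed, and pairwise cost interactions cannot be allowed. Both directions proposed in [1] therefore lead to problems that are harder to approximate.

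Seasonal costs matter in energy storage, where the purchase cost is itself a market price. They couple investment and operations in both directions. A coming efficiency project is a reason to delay a purchase, and a large purchase is a reason to advance a project. A direct dynamic program must remember the set of executed projects, which takes exponentially many values. Our main technical result avoids this for every operating model that is a longest path problem in a time-layered network. It therefore applies as well to economic lot sizing with process improvements.

Recent work on the warehouse problem has mostly enriched its operations. Secomandi [16] studies rate limits, Wolsey and Yaman [19] give convex hull results for fixed costs, and Bansal and Günlük [5, 6] give algorithms for bounds, complementarity constraints and multiple vendors. Girard [11] treats continuous sizing of storage. Saharoy and Sen [15] approximate path problems in which an upgrade improves a single arc, whereas our projects improve all later periods. We know of no earlier approximation scheme for timing cost efficiency projects in a seasonal market.

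Several of our tools come from other areas. Guarantees that scale the benefit but not the cost appear in Sviridenko et al. [17]. We group time-dependent costs geometrically, as Bansal and Pruhs [7] and Höhn et al. [13] do in scheduling. We use a hierarchical grid with random position and scale, as in [3, 14], following Arora [4]. The additional difficulty here is that the error must be charged only to money actually invested. The *tags* of §3 are introduced for this purpose.

Section 2 formulates the problem. Section 3 treats cost efficiency projects, Section 4 adds capacity expansion, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Warehouse Investment Planning

There are $T$ periods, and all data are rational. In period $t$ the firm first sells $y_t$ units at price $p_t$ and then produces $x_t$ units at base cost $c_t$. The base capacities satisfy $0<B_1\le\dots\le B_T$. Production and sales are limited to $R^x$ and $R^y$ units per period. Taking these limits large gives the classic model.

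There are $M$ projects. Executing project $m$ in period $t$ costs $q_{mt}\ge0$. In every period $\tau\ge t$ it then adds $b_m\ge0$ to the capacity and lowers the unit cost by $a_\tau k_m$, where $a_\tau,k_m\ge0$. The model of [1] has $a_\tau=1$, and other weights describe discounting or proportional savings. We denote the execution period by $t_m$. A rejected project has $t_m=T+1$ and $q_{m,T+1}=0$.

A *plan* $(\mathbf t,\mathbf x,\mathbf y)$ has operating profit and investment cost
$$G=\sum_{t=1}^T\Big(p_ty_t-\Big(c_t-a_t\sum_{m:\,t_m\le t}k_m\Big)x_t\Big),\qquad Q=\sum_{m=1}^M q_{mt_m}.$$
With $I_0=0$, the problem is
$$\begin{aligned}
\textbf{WH-BC:}\quad\max\ \ &\Pi=G-Q\\
\text{s.t.}\ \ &I_t=I_{t-1}-y_t+x_t\le B_t+\sum_{m:\,t_m\le t}b_m,&&t=1,\dots,T,\\
&0\le y_t\le\min\{I_{t-1},R^y\},\quad0\le x_t\le R^x,&&t=1,\dots,T.
\end{aligned}$$

Project $m$ is an *expansion* if $k_m=0<b_m$, an *efficiency project* if $b_m=0<k_m$, and *combined* if both numbers are positive. Projects with no effect are discarded. We set
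$$\rho=1+\frac1{B_1}\sum_{m\text{ combined}}b_m .$$

Executing a project earlier never hurts operations. We may therefore replace $q_{mt}$ by $\min_{\tau\le t}q_{m\tau}$, and we assume that $q_{mt}$ is non-increasing in $t$.

Let $I'_t=I_{t-1}-y_t$ be the inventory after sales. We will use the following standard extreme point property (compare [5, 19]).

**Proposition 1.** *Fix the prices, the unit costs and nonnegative capacities $\widetilde B_1,\dots,\widetilde B_T$. Some optimal operating schedule has every $I_t$ and $I'_t$ of the form $\beta+iR^x+jR^y$, where $\beta\in\{0,\widetilde B_1,\dots,\widetilde B_T\}$ and $i,j$ are integers in $[-T,T]$.*

*Proof.* In the variables $I_0,I'_1,I_1,\dots,I'_T,I_T$, each constraint bounds either one variable or the difference of two consecutive ones. Take an optimal vertex, and split the sequence into maximal runs joined by tight difference constraints. Each run contains a variable at its own bound, since otherwise the run could be shifted both up and down. Each tight difference is $0$, $R^x$ or $-R^y$. $\square$

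## 3 Cost Efficiency Improvement Problem

Consider a network with node layers $1,\dots,T+1$. An arc $e$ of period $t$ leads from layer $t$ to layer $t+1$. It has a profit $\pi(e)$ of either sign and a *volume* $\xi(e)\ge0$. In the warehouse, nodes are inventory levels and the volume is $a_tx_t$. For a path $e_1,\dots,e_T$ and a set $A$ of periods, write $\xi(A)=\sum_{t\in A}\xi(e_t)$.

In this section all projects have $k_m>0$, and their costs are as in §2. For use in §4 we include $H\ge0$ covering constraints, given by periods $\tau_i$, an integer $U$ and weights $w_{mi}\in\{0,\dots,U\}$. We choose a path and execution periods to solve
$$\begin{aligned}
\textbf{PATH-C:}\quad\max\ \ &F_\lambda=\sum_{t=1}^T\pi(e_t)+\sum_m\big(k_m\,\xi([t_m,T])-\lambda q_{mt_m}\big)\\
\text{s.t.}\ \ &\sum_{m:\,t_m\le\tau_i}w_{mi}\ge U,\qquad i=1,\dots,H.
\end{aligned}$$
The true objective is $F_1$. We will match the optimum of $F_{1+\varepsilon}$, in which projects are slightly more expensive.

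Let $f_m\le T+1$ be the first period in which project $m$ is free. It suffices to consider $t_m\le f_m$. We add $\xi(e)\sum_{m:f_m\le t}k_m$ to the profit of each arc $e$ of period $t$, and we put $U_i=U-\sum_{m:f_m\le\tau_i}w_{mi}$. From now on, project $m$ earns savings and supplies weight only in the periods $t_m\le t<f_m$, and constraint $i$ requires weight $U_i$.

**Windows.** Fix $0<\varepsilon\le1$, and let $h=\lceil60/\varepsilon\rceil$ and $D=2^h$. Let $\theta_0$ be the smallest of $1$, the positive arc volumes and the positive ratios $q_{mt}/k_m$. For a *scale* $\theta\in\{\theta_02^{-i}:0\le i<h\}$, put $\Delta_j=\theta D^j$. Let $L\ge2$ be the least integer such that $\Delta_{L-2}$ exceeds $T\max_e\xi(e)$ and every ratio $q_{mt}/k_m$.

The *window of level $\ell$* of project $m$ is
$$W=\{t:\ \Delta_{\ell-2}\le q_{mt}/k_m<\Delta_{\ell-1}\}.\tag{1}$$
The nonempty windows of a project are intervals that partition $[1,f_m-1]$. Their levels lie in $\{2,\dots,L-1\}$ and decrease over time.

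The algorithm buys the use of a project separately in each window. This wastes little on average over the scales, because later windows are much cheaper. Within one window, however, it must usually pay only once, although it divides the horizon into pieces that are solved independently.

To arrange this, a boundary between periods $z$ and $z+1$ carries a *tag* $Z$, which is a possibly empty interval of periods. A window $W$ *passes* this boundary if
$$z,\,z+1\in W\qquad\text{and}\qquad W\not\subseteq Z.$$
A passing window must have been bought on the left of the boundary, and it is free on the right. A single interval thus coordinates all projects.

**Certificates.** A *cell* $J$ of level $j$ is a record with the following entries:

- an interval $[l,r]$ of periods, also denoted by $J$;
- an entry node in layer $l$ and a last arc $e(J)$ of period $r$;
- a tag for its left boundary and a tag for its right boundary;
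- a number $v(J)\in\{0,\Delta_j/T,2\Delta_j/T,\dots,\Delta_j\}$;
- a supply vector $g(J)\in\{0,\dots,U\}^H$.

A *certificate* is a tree of cells together with a choice of *active sets*. The root has level $L$ and interval $[1,T]$. A cell of level $j\ge1$ has between $1$ and $D$ children of level $j-1$, whose intervals partition its own. Four conditions must hold.

**(C1)** The first child inherits the entry node and left tag of its parent. The last child inherits the last arc and right tag. For consecutive children, the last arc of the first ends at the entry node of the second, and the tags on their common boundary agree. Each leaf has a path from its entry node that ends with its last arc.

**(C2)** Leaves have $v=0$. A cell $J$ with children $J_1,\dots,J_n$ has
$$v(J)\le\sum_{i=1}^nv(J_i)+\sum_{i=1}^{n-1}\xi(e(J_i)).$$

**(C3)** For each window $W$ and each cell $J$ of the same level that meets it, the active set $A(W,J)$ is a possibly empty terminal segment of $W\cap J$. It equals $W\cap J$ if $W$ passes the left boundary of $J$. It is nonempty if $W$ passes the right boundary.

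**(C4)** The entry $g_i(J)$ is the following sum, truncated at $U$: the entries $g_i$ of the children of $J$, plus $w_{mi}$ for each project $m$ whose active set at $J$ contains $\tau_i$. The root has $g_i\ge U_i$ for all $i$.

An active set $A=A(W,J)$ of project $m$ has *charge* zero if it is empty or if $W$ passes the left boundary of $J$. Otherwise its charge is $q_{m,\min A}$. Its *certified volume* is
$$\widehat\xi(A)=\sum_{J'\text{ grandchild of }J}\Big(v(J')\,\mathbf 1_{\{J'\subseteq A\}}+\xi(e(J'))\,\mathbf 1_{\{\max J'\in A\}}\Big).\tag{2}$$
The *profit* of a leaf is the largest profit of a path allowed by (C1). The *score* of a certificate is the sum of its leaf profits, plus the sum over all active sets of $k_m\widehat\xi(A)$ less the charge.

**Algorithm 1** (Project Timing).

*Step 1:* For each scale $\theta$, form the windows (1) and perform Step 2.

*Step 2:* For $j=0,\dots,L$, and for every cell of level $j$ and every list of its children, tabulate the best score of a subtree that begins with these records. For $j=0$ this is a longest path computation, and for $j=1$ it is a sum of leaf profits. For $j\ge2$, try all lists of grandchildren and add the tabulated values of the children. Then choose the active sets of the cell by a knapsack recursion over its windows, with the supply vector as the state.

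*Step 3:* Take a certificate of greatest score over all scales, if there is one. Concatenate the best paths of its leaves. Execute project $m$ in the earliest period of its active sets, or in period $f_m$ if they are all empty.

**Theorem 2.** *For a feasible instance of **PATH-C** of size $N$, Algorithm 1 returns a feasible solution with $F_1\ge\max F_{1+\varepsilon}$. For an infeasible instance it finds no certificate. It runs in time $\big(N(U+1)^H\big)^{2^{O(1/\varepsilon)}}$.*

*Proof.* We first show that every certificate yields a feasible solution whose value $F_1$ is at least the score. We then construct a certificate with score at least $\max F_{1+\varepsilon}$.

*From a certificate to a solution.* By (C1), the leaf paths form one path that uses the last arc of every cell. By (C2) and induction, each cell $J=[l,r]$ has $v(J)\le\xi([l,r-1])$. Hence $\widehat\xi(A)\le\xi(A)$ for every active set.

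The active sets of project $m$ are disjoint subsets of $[t_m,f_m-1]$. Its true savings are therefore at least its certified savings, and (C4) gives feasibility.

It remains to check that $q_{mt_m}$ is charged when $t_m<f_m$. Let $A(W,J)$ be the active set that begins at $t_m$. Suppose that $W$ passes the left boundary of $J$. By (C1), adjacent cells of the same level have the same tag on their common boundary, so $W$ passes the right boundary of the preceding cell. By (C3), $W$ has a nonempty active set there, which contradicts the choice of $t_m$. Thus $A(W,J)$ is charged $q_{mt_m}$. All other charges are nonnegative, so $F_1$ is at least the score.

*A random tree.* Fix a solution that maximizes $F_{1+\varepsilon}$, with execution periods $t^*_m\le f_m$. Let $P_t=\xi([1,t-1])$ along its path. Advancing a project preserves feasibility, so optimality gives
$$k_m(P_{t_m^*}-P_s)\le(1+\varepsilon)(q_{ms}-q_{mt_m^*})\le2q_{ms}\qquad\text{for all }s\le t_m^*.\tag{3}$$

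Fix a scale, and draw $\omega$ uniformly from $[0,\Delta_{L-1})$. For $0\le j<L$, the *grid of level $j$* is $\omega+\Delta_j\mathbb Z$. Two periods belong to the same cell of level $j$ if their values $P_t$ lie in the same interval $[o,o+\Delta_j)$, where $o$ is a point of this grid. The grids are nested, so each such cell has at most $D$ children. The root has at most two. Entry nodes and last arcs are taken from the fixed path.

If periods $z$ and $z+1$ lie in different leaves, let $j(z)$ be the highest level with a grid point in $(P_z,P_{z+1}]$. Choose such a point $o_z$, and give the boundary the tag
$$Z_z=\{t:\ |P_t-o_z|<2\Delta_{j(z)}/D\}.\tag{4}$$
This is an interval because $P_t$ is non-decreasing. The two ends of the horizon get empty tags. Condition (C1) holds, and the leaf profits sum to at least the profit of the fixed path.

From the leaves upward, let $v(J)$ be the largest multiple of $\Delta_j/T$ allowed by (C2). Then $v(J)\le P_r-P_l<\Delta_j$. Call $P_r-P_l-v(J)$ the *deficit* of $J$. Leaves have no deficit, because $\Delta_0$ is at most the smallest positive volume. The deficit of any other cell exceeds the total deficit of its children by at most $\Delta_j/T$. Each level has at most $T$ cells, so
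$$\text{the deficits at level }j\text{ sum to at most }\Delta_1+\dots+\Delta_j\le2\Delta_j.\tag{5}$$

*The active sets.* Consider a window $W=[s,d]$ of level $\ell$ of project $m$. Write $k=k_m$, $t^*=t_m^*$, $u=\Delta_{\ell-2}$ and $\sigma=P_d-P_s$. By (1), every charge in $W$ is less than $kDu$.

Suppose first that $d<t^*$. Then (3) gives $\sigma<2\Delta_{\ell-1}$. If a boundary $z$ between cells of level $\ell$ lies inside $W$, then $j(z)\ge\ell$ and $o_z\in[P_s,P_d]$, so $W\subseteq Z_z$. Thus $W$ passes no such boundary. We leave all its active sets empty, and it contributes exactly zero.

Now suppose that $t^*\le d$, and let $s_1=\max\{s,t^*\}$. Put $s_0=s_1$ if $s$ and $s_1$ lie in the same cell of level $\ell$, and put $s_0=s$ otherwise. Set $A(W,J)=[s_0,d]\cap J$. All these sets are nonempty. They equal $W\cap J$ except possibly in the cell containing $s$, whose left boundary $W$ does not pass. Hence (C3) holds. Compared with $k\xi([s_1,d])-q_{ms_1}$, the contribution of $W$ suffers three losses.

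(i) *An early start.* By (3), $P_{s_1}-P_s<2\Delta_{\ell-1}$. So $s_0\ne s_1$ has probability at most $2/D$, and the expected increase in the first charge is at most $2ku$.

(ii) *Repeated charges.* A further charge arises at each boundary $z$ between cells of level $\ell$ that lies inside $W$ and is not passed. In that case $W\subseteq Z_z$, so $\sigma<4\Delta_{j(z)}/D$. Distinct boundaries have distinct points $o_z\in(P_s,P_d]$. The expected number of grid points of level $j$ in this interval is $\sigma/\Delta_j$. The expected number of further charges is therefore at most
$$\sum_{j:\ \sigma/\Delta_j<4/D}\frac{\sigma}{\Delta_j}\le\frac8D,$$
and their expected cost is at most $8ku$.

(iii) *Uncertified volume.* At most two cells of level $\ell-2$ are partly covered by $[s_0,d]$. Formula (2) counts last arcs exactly, so it misses less than $u$ in each of them. By (5), it misses at most $2u$ in all the fully covered cells together. This loss is at most $4ku$.

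The expected contribution of $W$ is thus at least
$$k\,\xi([s_1,d])-q_{ms_1}-14ku.\tag{6}$$

*Summing the losses.* The active sets of project $m$ cover $[t^*,f_m-1]$, so the supply vectors defined by (C4) satisfy the root condition. If $t^*=f_m$, the project has no loss.

Otherwise, let $u_m$ be the value of $u$ for the window containing $t^*$. Later windows have distinct lower levels. Their terms $q_{ms_1}$ therefore sum to at most $2ku_m$, and the values of $u$ over all windows with $d\ge t^*$ sum to at most $2u_m$. By (6), the expected contribution of project $m$ is at least
$$k\,\xi([t^*,f_m-1])-q_{mt^*}-30ku_m.$$

Here $u_m$ is the largest $\Delta_j$ not exceeding $q_{mt^*}/k$. As the scale varies, $u_m/\theta_0$ runs through $h$ distinct powers of two. The average of $u_m$ is thus at most $2q_{mt^*}/(kh)$, and the average loss is at most $60q_{mt^*}/h\le\varepsilon q_{mt^*}$. Summing over projects shows that some $\theta$ and $\omega$ give a score of at least $\max F_{1+\varepsilon}$.

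*Running time.* The conditions and score terms at a cell involve only its active sets, its own record, and the records of its children and grandchildren. Step 2 therefore finds a best certificate. The number $L$ is polynomial in $N$, and there are $N^{O(1)}(U+1)^H$ possible records. Step 2 enumerates at most $1+D+D^2$ of them at a time. $\square$

The algorithm is deterministic, since $\omega$ appears only in the analysis.

Theorem 2 also applies to cost minimization. If operating costs remain nonnegative after all reductions, it gives a $(1+\varepsilon)$-approximation of operating plus investment cost. An example is the lot sizing model of Wagner and Whitin [18] with setup costs, time-varying unit costs and efficiency projects. There the inventory levels can be restricted to sums of consecutive demands, so the network has polynomial size.

## 4 Joint Capacity Expansion and Cost Efficiency Problem

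We now reduce **WH-BC** to **PATH-C**. Expansions are built into the network, and the capacity of combined projects is enforced by covering constraints.

Let $\kappa=\lceil4/\varepsilon\rceil$, $\delta=1/\kappa$ and $U=M\kappa$. Let $\Gamma$ be the set of numbers $\delta B_1(1+\delta)^j$, $j=0,1,\dots$, that do not exceed $\sum_mb_m$. For $0\le z\le\sum_mb_m$, let $\lfloor z\rfloor_\Gamma$ be the largest element of $\Gamma\cup\{0\}$ that is at most $z$. Then
$$\lfloor z\rfloor_\Gamma\ge(1-\delta)z-\delta B_1.\tag{7}$$

A *target* is a pair $(\tau,\beta)$ consisting of a period and an element of $\Gamma$. A schedule of projects *meets* it if
$$\sum_{m:\,t_m\le\tau}\min\{U,\lceil b_mU/\beta\rceil\}\ge U.\tag{8}$$
A schedule that adds at least $\beta$ by period $\tau$ meets the target. Conversely, a schedule that meets it adds at least $\beta(U-M)/U=(1-\delta)\beta$ by period $\tau$.

For a list $\mathcal L$ of targets, let $\mathcal L(t)$ be the largest $\beta$ among its targets with $\tau\le t$, or zero if there is none. The *staircase* of a non-decreasing sequence $z_t$ on an interval lists each positive value of $\lfloor z_t\rfloor_\Gamma$ with the first period in which it occurs. On that interval it satisfies $\mathcal L(t)=\lfloor z_t\rfloor_\Gamma$.

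A *package* is a list of at most $n_0=2+\lceil\log_{1+\delta}\kappa^\kappa\rceil$ targets. Its *price* is the least cost of a schedule of expansions that meets all of them. A knapsack recursion with $(U+1)^{n_0}$ states computes the price. We discard packages that cannot be met.

The next result shows that little is lost if each package is bought from scratch. Its proof uses the shifting technique of Hochbaum and Maass [12], and the statement is related to the speed augmentation result of [13].

**Proposition 3.** *Suppose that a schedule of expansions costs $Q_E$ and adds capacity $E_t$ by period $t$. The horizon can be divided into intervals, each with one package, so that the prices sum to at most $(1+\delta)Q_E$ and the package $\mathcal L$ in force in period $t$ has $\mathcal L(t)=\lfloor(1-\delta)E_t\rfloor_\Gamma$.*

*Proof.* Choose $i\in\{0,\dots,\kappa-1\}$. Divide the positive reals into bands $[\alpha,\alpha\kappa^\kappa)$, where $\alpha=\kappa^{i+j\kappa}$ and $j\in\mathbb Z$. The periods with $E_t$ in a given band form an interval. On it we use the staircase of $(1-\delta)E_t$, which has at most $n_0$ targets. Periods with $E_t=0$ get the empty package.

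Order the executed expansions by time, and let $s_m$ be their cumulative capacity up to and including project $m$. For the band that starts at $\alpha$, keep the projects with $\delta\alpha\le s_m<\alpha\kappa^\kappa$, at their original times. In a period $t$ of this band, the executed projects that were not kept have total capacity less than $\delta\alpha\le\delta E_t$. So the kept projects meet the package, and their cost bounds its price.

A project can be kept only for the band containing $s_m$ and for the next band. If $\kappa^{z-1}\le s_m<\kappa^z$, the latter requires $z\equiv i\pmod\kappa$. The total price, averaged over $i$, is therefore at most $(1+\delta)Q_E$. $\square$

Let $\mathcal I$ be the set of inventory values given by Proposition 1 when the capacities range over $B_t+(1-\delta)(\beta+\beta')$, with $1\le t\le T$ and $\beta,\beta'\in\Gamma\cup\{0\}$.

For a list $\mathcal C$ of targets we define an instance of **PATH-C**. A node is a pair consisting of an inventory in $\mathcal I$ and a package. Layer 1 contains only the zero inventory with the empty package. An arc of period $t$ chooses $I'_t,I_t\in\mathcal I$ and a package $\mathcal L$, and leads to $(I_t,\mathcal L)$. It must satisfy the operating constraints of **WH-BC** for the capacity
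$$\widetilde B_t=B_t+(1-\delta)\big(\mathcal L(t)+\mathcal C(t)\big).\tag{9}$$
Its volume is $a_tx_t$. Its profit is $p_ty_t-c_tx_t$, less the price of $\mathcal L$ if the package has changed. The projects of the instance are those with $k_m>0$. Its covering constraints are the inequalities (8) for the targets of $\mathcal C$, summed over these projects.

**Algorithm 2** (Joint Investment and Operations Plan).

*Step 1:* Compute the prices of all packages.

*Step 2:* Enumerate all lists $\mathcal C$ whose targets have distinct values $\beta\le\rho B_1$. For each list, run Algorithm 1 with accuracy $\delta$ on the instance above.

*Step 3:* Convert each solution into a plan. Keep its operations and the execution periods of its projects. Execute each expansion in the earliest period in which the cheapest schedule of a purchased package uses it, and reject the unused expansions. Return the best of these plans and the plan that does nothing.

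The following theorem is our main result.

**Theorem 4.** *Let $0<\varepsilon<1$. For an instance of **WH-BC** of size $N$, Algorithm 2 runs in time $N^{2^{O(1/\varepsilon)}(1+\log\rho)}$. Its profit $\Pi$ satisfies*
$$\Pi\ge(1-\varepsilon)G^\circ-Q^\circ\tag{10}$$
*for every feasible plan with operating profit $G^\circ$ and investment cost $Q^\circ$. If no project adds capacity, then also $\Pi\ge G^\circ-(1+\varepsilon)Q^\circ$.*

*Proof.* In a plan from Step 3, the expansions meet every purchased package, and they cost at most the sum of the prices paid. The other projects meet $\mathcal C$. These two sets of projects are disjoint, so the true capacity is at least (9). The plan is therefore feasible, and its profit is at least the value $F_1$ of the solution it came from.

Now fix a feasible plan. If $Q^\circ>G^\circ$, doing nothing satisfies (10), so assume $Q^\circ\le G^\circ$. Let $E_t$ and $C_t$ be the capacities that the plan adds by period $t$ through expansions and through combined projects. Step 2 considers the staircase $\mathcal C$ of $C_t$, and the plan's combined projects meet it. Choose packages by Proposition 3. By (7), (9) and $B_1\le B_t$,
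$$\widetilde B_t\ge B_t-2\delta B_1+(1-\delta)^3E_t+(1-\delta)^2C_t\ge(1-3\delta)(B_t+E_t+C_t).$$

The plan's production and sales, multiplied by $1-3\delta$, are thus feasible for the capacities $\widetilde B_t$. Keep its execution periods for the projects with $k_m>0$. The scaled operations then earn $(1-3\delta)G^\circ$. By Proposition 1, some operations with inventories in $\mathcal I$ earn at least as much. Together with the packages they form a path, and the resulting solution of **PATH-C** has
$$F_{1+\delta}\ge(1-3\delta)G^\circ-(1+\delta)Q^\circ\ge(1-4\delta)G^\circ-Q^\circ.$$
Theorem 2 now gives (10).

If no project adds capacity, then $\widetilde B_t=B_t$ and no scaling is needed. Every feasible plan then yields a solution with $F_{1+\delta}\ge G^\circ-(1+\delta)Q^\circ$, which gives the second bound.

Finally, $|\Gamma|$ and $|\mathcal I|$ are polynomial in $N$ and $\kappa$, and $n_0=O(\kappa^2\log\kappa)$. Each network can therefore be built in time $N^{\kappa^{O(1)}}$. At most $H=O(\kappa\log(\kappa\rho))$ elements of $\Gamma$ are at most $\rho B_1$. So there are at most $(T+1)^H$ lists, each with at most $H$ targets. The running time follows from Theorem 2. $\square$

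**Corollary 5.** *Fix $r>0$ and $\bar\rho\ge1$. Problem **WH-BC** has a polynomial time approximation scheme on the instances in which $\rho\le\bar\rho$ and some optimal plan has $\Pi^*\ge rQ^*$.*

*Proof.* We have $G^*=\Pi^*+Q^*\le(1+1/r)\Pi^*$. Apply Theorem 4 with accuracy $\varepsilon r/(1+r)$. $\square$

## 5 Limits of Approximation

The next theorem explains the form of Theorem 4. All three parts hold with $a_t=1$, no rate limits, and production costs that stay positive after all projects are executed. Stars refer to an optimal plan.

**Theorem 6.** *There are constants $\varepsilon_0,r_0>0$ for which the following hold.*

*(i) With efficiency projects only and $B_t\equiv1$, deciding whether $\Pi^*>0$ is strongly NP-hard. Unless P = NP, no polynomial algorithm guarantees a positive fraction of $\Pi^*$, and no algorithm achieves (10) in time polynomial in $N$ and $1/\varepsilon$.*

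*(ii) If $\rho$ is unrestricted, it is NP-hard to find a plan with $\Pi\ge(1-\varepsilon_0)G^*-Q^*$, even when $\Pi^*\ge r_0Q^*$. In particular, it is NP-hard to find one with $\Pi\ge(1-\varepsilon_0)\Pi^*$.*

*(iii) The conclusion of (ii) holds with efficiency projects only and $B_t\equiv1$, if the projects form disjoint pairs and a pair earns a rebate on its cost when both members are executed in specified periods.*

*Proof.* We use the APX-hardness result of Alimonti and Kann [2]: for some $\zeta\in(0,1)$, it is NP-hard to find a cut of at least $1-\zeta$ times the maximum size in a graph of maximum degree three.

Take such a graph with vertices $1,\dots,n$, edge set $\mathcal E$ and no isolated vertex. Let $\chi(S)$ be the size of the cut defined by a vertex set $S$. The maximum $\chi^*$ is at least $n/4$. Write each edge as $(i,j)$ with $i<j$, and let $d_v$ be the number of edges leaving $v$ minus the number entering it. With $s_v=\mathbf 1_{\{v\in S\}}$,
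$$\chi(S)=2\sum_{(i,j)\in\mathcal E}(s_i-s_j)^+-\sum_vd_vs_v.\tag{11}$$

All three constructions have $T=2n+1$. Each project has a price and a *premium interval* within $[1,2n]$. It costs its price during this interval and nothing afterwards. Before the interval it costs more than any attainable revenue. Let $K^0_t$ be the total $k_m$ of the projects whose intervals end before $t$. Given base margins $\gamma_t$, with $\gamma_T=0$, put $\bar p=1+\sum_mk_m+\max_t|\gamma_t|$ and
$$c_t=\bar p+K^0_t-\gamma_t,\qquad p_t=\bar p\cdot\mathbf 1_{\{t\text{ odd}\}}.$$

A plan that executes a project before its interval loses money, and we replace it by doing nothing. We can then normalize any plan without changing $Q$ or lowering $G$. Each project is executed either at the start of its interval, in which case we call it *paid*, or immediately after the interval. Units that are not sold in an odd period are not produced.

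A unit produced in period $t$ now earns the margin $\gamma_t$ plus the total $k_m$ of the paid projects whose intervals contain $t$. Since nothing is sold in period $2v$, the sum $x_{2v-1}+x_{2v}$ is at most the capacity in period $2v$. Conversely, the firm can always produce the capacity of period $2v-1$ in the better of these two periods and sell it in period $2v+1$.

*(i)* Let $B_t=1$, $\gamma_{2v-1}=3$ and $\gamma_{2v}=3-d_v$. For each edge $(i,j)$, create a project with $k=2$, interval $[2i,2j-1]$ and price $2(j-i)$. All margins are nonnegative, so we may assume that for each $v$ one unit is produced in exactly one of the periods $2v-1$ and $2v$. Let $S$ be the set of vertices that use the later period.

The interval of edge $(i,j)$ contains $s_i+(j-i-1)+(1-s_j)$ units of production. Paying for this project therefore gains $2(s_i-s_j)$. By (11), the best profit for a given $S$ is $3n+\chi(S)$.

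Given an integer $1\le\chi_0\le|\mathcal E|$, lower $\gamma_1,\dots,\gamma_{2n}$ by $k_0=6+2|\mathcal E|$. Add one project with $k=k_0$, interval $[1,2n]$ and price $3n+\chi_0-1$. If this project is not paid, no margin is positive. Hence $\Pi^*=(\chi^*-\chi_0+1)^+$. All data are polynomially bounded integers, which proves strong NP-hardness. Since $G^*\le n\bar p$, guarantee (10) with $\varepsilon=1/(2n\bar p)$ would decide whether $\Pi^*>0$.

*(ii)* Fix an integer $\Lambda\ge184/\zeta$, and let $\eta=1/\Lambda$. Let $\gamma_t=0$, $B_{2v-1}=B_{2v}=\Lambda^v$ and $B_T=\Lambda^n$. The projects are as follows.

| Project | $b$ | $k$ | Premium interval | Price |
|---|---|---|---|---|
| vertex $v$ | $0$ | $\Lambda^{-v}$ | $\{2v\}$ | $1+\eta d_v/2$ |
| edge $(i,j)$ | $\eta\Lambda^i$ | $\eta\Lambda^{-j}$ | $[2i-1,2j-1]$ | $\eta$ |

The capacity of an edge project matters mainly at $i$, and its cost reduction matters mainly at $j$.

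Let $S$ be the set of paid vertices. Let $n_v^+$ and $n_v^-$ count the paid edges leaving and entering $v$. Below, $\epsilon_1,\epsilon_2,\epsilon_3$ denote numbers in $[0,4\eta^2]$. The capacity in each of the periods $2v-1$ and $2v$ has the form $\Lambda^v(1+\eta n_v^++\epsilon_1)$, because edges leaving earlier vertices add at most $3\eta\sum_{i<v}\Lambda^i\le4\eta^2\Lambda^v$. Edges entering later vertices have total $k$ at most $4\eta^2\Lambda^{-v}$. The margins in the two periods are therefore $\Lambda^{-v}(\eta n_v^-+\epsilon_2)$ and $\Lambda^{-v}(s_v+\epsilon_3)$.

Multiplying capacity by the larger margin shows that the best operating profit lies between $\sum_vA_v$ and $\sum_v(A_v+21\eta^2)$, where
$$A_v=s_v(1+\eta n_v^+)+(1-s_v)\eta n_v^-.$$
In particular $G^*\le2n$. Subtracting the prices and using (11),
$$\sum_vA_v-Q=\eta\Big(\sum_{(i,j)\text{ paid}}(s_i-s_j)-\frac12\sum_vd_vs_v\Big)\le\frac\eta2\chi(S).$$
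Equality holds when the paid edges are those with $s_i>s_j$. Hence $\Pi^*\ge\eta\chi^*/2$, and any plan of profit $\Pi$ yields a set $S$ with $\eta\chi(S)/2\ge\Pi-21\eta^2n$.

Let $\varepsilon_0=\eta^2$. If $\Pi\ge\Pi^*-\varepsilon_0G^*$, then
$$\chi(S)\ge\chi^*-46\eta n\ge(1-184\eta)\chi^*\ge(1-\zeta)\chi^*.$$
Also $\Pi^*\ge\eta n/8$ and $Q^*\le G^*\le2n$, so we may take $r_0=\eta/16$.

*(iii)* Use the first construction in (i), before $k_0$ is introduced. Replace the project of edge $(i,j)$ by two projects, each with $k=2$ and price $2$, with intervals $\{2i\}$ and $\{2j-1\}$. The pair earns a rebate of $2$ if both are paid.

Paying for only one gains nothing, and paying for both gains $2(s_i-s_j)$. The best profit for $S$ is again $3n+\chi(S)$. All margins are at most $9$, so $G^*\le9n$, and $Q^*\le2|\mathcal E|\le3n\le\Pi^*$. A plan with $\Pi\ge\Pi^*-\varepsilon_0G^*$ thus yields a cut of size at least $(1-36\varepsilon_0)\chi^*\ge(1-\zeta)\chi^*$. $\square$

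## 6 Conclusion

We have shown that capacity expansions, cost efficiency projects and warehouse operations can be planned together in polynomial time, in an arbitrary deterministic market, with a loss of any fixed fraction of operating profit. Combined projects can be included when their total capacity is a bounded multiple of the initial capacity. Unrestricted combined projects, or pairwise cost interactions, rule out such a scheme unless P = NP.

The exponent of our algorithm is very large, so the result describes what can be computed and does not yet give a practical method. It remains open whether a running time of $f(\varepsilon)N^{O(1)}$ is possible for bounded $\rho$. When $\rho$ is polynomial in $N$ our scheme is quasi-polynomial, while the lower bound uses exponentially large $\rho$, and this gap is also open. Storage losses, time-varying rate limits and uncertain prices are not covered by our model and are natural next steps.
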